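# PSEUDOLINEARITY ON OPAQUE SETS AND THE EXACT FORM OF THE DINI DERIVATIVES

Claude

*Autonomous unpublished manuscript*

Let $f$ be a radially continuous function on an open convex set $S\subseteq R^N$. We show that the characterization of pseudolinearity by finite Dini derivatives needs to be verified only at the points of a set $T$ which meets every hyperplane section of $S$, provided that $T$ has positive outer measure near each of its points or that $f$ is differentiable on $T$. The condition on hyperplane sections is necessary. We also determine exactly which functions occur as the Dini derivatives of a pseudolinear function along one level set. This gives an exact condition on an objective function for efficiency to imply proper efficiency on compact feasible sets.

## 1. INTRODUCTION

Chew and Choo² characterized differentiable pseudolinear functions by means of a positive proportional function, and Kaul *et al.*³ did the same with right derivatives. Aggarwal and Bhatia¹ passed to Dini derivatives, assumed finite. Their Theorem 1 states that $f$ is pseudolinear over a convex set $S$ iff there are positive functions $p,q$ with

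$$f(y)-f(x)=p(x,y)\,D^{+u}_{y-x}f(x)+q(x,y)\,D^{+l}_{y-x}f(x)\tag{1}$$

for all $x,y\in S$. Further nonsmooth characterizations were given by Komlósi⁴, Lalitha and Mehta⁵ and, recently, Ivanov⁶. It is classical that the level sets of a smooth nonconstant pseudolinear function are hyperplane sections (Kortanek and Evans⁷, Thompson and Parke⁸), and Rapcsák⁹ described the gradient in the smooth case.

These characterizations impose a condition at every base point $x$. Moreover, (1) restricts only the signs of the Dini derivatives. The purpose of this paper is to strengthen both halves of the theorem of Aggarwal and Bhatia, for radially continuous functions on an open convex set.

Theorem 1 concerns sufficiency. Call $T\subseteq S$ *thick* if it has positive outer measure near each of its points. A thick set can replace $S$ as the set of base points iff it meets every hyperplane that meets $S$. For differentiable functions the same criterion holds for all sets $T$, which is new even for the theorem of Chew and Choo, as far as we know. When $N\ge2$, such a set $T$ may have arbitrarily small measure. Sets meeting all lines through a region go back to Mazurkiewicz¹⁰ and are called opaque. For nonsmooth functions we do not characterize the admissible sets that are not thick; Example 2 shows that opacity is then insufficient. Corollary 1 deals with domains that are not open.

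The closest earlier result that we know is due to László and Viorel¹¹. They deduce pseudoconvexity of a locally Lipschitz function from local pseudoconvexity on a suitable dense set, under hypotheses on the subdifferential at the remaining points. Pokorný and Rmoutil¹² studied the analogous question of removable sets for convexity. Here $T$ need not be dense, and nothing but radial continuity is assumed outside $T$.

Theorem 2 concerns necessity. Along a level set, the reciprocals of the Dini derivatives are lower and upper envelopes of convex sets of positive affine functions, and all such envelopes occur. Consequently, differentiability at $N$ affinely independent points of a level set implies differentiability at all its points. Theorem 3 applies this to proper efficiency in the problem

$$\text{(P)}\qquad \operatorname{Max}\,(f_1(x),\dots,f_k(x))\quad\text{subject to}\quad x\in X=\{x\in S: g_j(x)\ge0,\ j=1,\dots,m\}.$$

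## 2. DINI DERIVATIVES AND PSEUDOLINEARITY ON OPAQUE SETS

*Assumption*—Throughout, $S$ is a nonempty open convex subset of $R^N$ and $f:S\to R$ is radially continuous, that is, continuous on every segment.

Radial continuity is automatic when all Dini derivatives are finite, as they are assumed to be by Aggarwal and Bhatia¹.

*Definition 1*—For $x\in S$ and $v\in R^N$, put

$$D^{+u}_vf(x)=\limsup_{t\downarrow0}\frac{f(x+tv)-f(x)}t,\qquad D^{+l}_vf(x)=\liminf_{t\downarrow0}\frac{f(x+tv)-f(x)}t .$$

*Definition 2*—The function $f$ is *pseudolinear at* $x$ if these derivatives are finite for every $v$ and, for every $y\in S$,

$$D^{+u}_{y-x}f(x)\le0\Rightarrow f(y)\le f(x),\qquad D^{+l}_{y-x}f(x)\ge0\Rightarrow f(y)\ge f(x).\tag{2}$$

It is *pseudolinear over* $S$ if it is pseudolinear at every point of $S$.

*Definition 3*—A set $T\subseteq S$ is *opaque* if it meets every hyperplane that meets $S$. It is *thick* if every neighbourhood of every point of $T$ meets $T$ in a set of positive outer Lebesgue measure.

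*Example 1*—Open sets are thick. The union of the coordinate axes is opaque in $S=R^N$. Let $N\ge 2$. The complement in $S$ of a compact subset is opaque and thick. The union of the segments joining rational points of $S$ is opaque and null, so it lies in open opaque sets of arbitrarily small measure.

**Theorem 1**—Let $T\subseteq S$ be opaque. Suppose that $T$ is thick, or that $f$ is Gâteaux differentiable at each point of $T$. Then the following statements are equivalent.

(i) $f$ is pseudolinear over $S$.

(ii) $f$ is pseudolinear at each point of $T$.

(iii) At each $x\in T$ the Dini derivatives are finite, and (1) holds for all $y\in S$ with some $p,q>0$.

(iv) At each $x\in S$ the Dini derivatives are finite, and (1) holds for all $y\in S$ with some $p=q>0$.

If $T\subseteq S$ is not opaque, there is a cubic polynomial which satisfies (ii) and (iii) but not (i).

The choice $T=S$ gives the theorem of Aggarwal and Bhatia on open sets. The proof below does not use their theorem, and rests on three lemmas.

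Call $x\in S$ a *separating point* if there is a unit vector $a$ such that

$$(f(y)-f(x))\;a^T(y-x)\ge0\qquad\text{for all }y\in S.$$

In this case $f(y)=f(x)$ whenever $y\in S$ and $a^T(y-x)=0$, as is seen by letting $\varepsilon\downarrow0$ in $f(y-\varepsilon a)\le f(x)\le f(y+\varepsilon a)$.

**Lemma 1**—If $T$ is thick and $f$ is pseudolinear at each point of $T$, then every point of $T$ is separating.

PROOF: We first show that almost every point of $T$ is separating. The differentiation argument is of the kind used for Stepanov's theorem.

The function $f$ is separately continuous, hence Borel by a theorem of Lebesgue (see Rudin¹³). The limits in Definition 1 may be taken over rational $t$, so the Dini derivatives are Borel functions of $(x,v)$. Choose a Borel set $E$ with $T\subseteq E\subseteq S$ such that every Borel subset of $E\setminus T$ is null.

Fix $v$. The Dini derivatives in the directions $\pm v$ are finite on $T$, and hence almost everywhere on $E$. By the Denjoy–Young–Saks theorem¹⁴, a function of one variable is differentiable at almost every point where its four Dini derivatives are finite. Apply this on the lines parallel to $v$. By Fubini's theorem, the two-sided derivative $\partial_vf$ exists and is finite almost everywhere on $E$.

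Fix $u$ and $v$, and write $Q_n^u(x)=n\,[f(x+u/n)-f(x)]$. By the theorems of Egorov and Lusin, $E$ is, up to a null set, a countable union of compact sets $A$ on which $\partial_uf$ is continuous and $Q^u_n\to\partial_uf$ uniformly. The measure of $A\setminus(A-v/n)$ tends to zero. Therefore almost every $x\in A$ satisfies $x+v/n\in A$ for infinitely many $n$. Passing to the limit along these $n$ in

$$Q_n^{u+v}(x)=Q_n^v(x)+Q_n^u(x+v/n),$$

we get $\partial_{u+v}f=\partial_uf+\partial_vf$ almost everywhere on $E$.

Let $G(x)$ be the vector of partial derivatives. For each $v$ we now have $\partial_vf(x)=G(x)^Tv$ for almost every $x\in E$. By Fubini's theorem, for almost every $x\in E$ this holds for almost every $v$.

Take such an $x$ in $T$, and a unit vector $a$ with $G(x)=|G(x)|\,a$. By (2), $f(y)\ge f(x)$ for almost every $y$ in the open set $U=\{y\in S:a^T(y-x)>0\}$. Through any point of $U$ there is a line meeting the exceptional set in linear measure zero. Radial continuity therefore extends the inequality to all of $U$. The opposite half-space is treated in the same way. Thus $x$ is separating.

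Since $T$ is thick, any $x\in T$ is a limit of separating points $x_n$, with unit vectors $a_n$. We may assume that $a_n\to a$ and $f(x_n)\to c\in[-\infty,\infty]$. Then $f(y)\ge c$ if $a^T(y-x)>0$, and $f(y)\le c$ if $a^T(y-x)<0$. Radial continuity at $x$ gives $c=f(x)$, so $x$ is separating. Q.E.D.

We say that $f$ *has flat levels* if for every $s\in f(S)$ there is an affine function $\ell_s$ with unit gradient such that

$$\operatorname{sgn}(f(y)-s)=\operatorname{sgn}\ell_s(y)\qquad(y\in S).\tag{3}$$

**Lemma 2**—Let $f$ be nonconstant and $T$ opaque. Suppose that every point of $T$ is separating and that $f$ is pseudolinear at every point of $T$. Then $f$ has flat levels and $f(T)=f(S)$.

PROOF: Put $V=f(T)$. For each $s\in V$ choose $x\in T$ with $f(x)=s$, and let $\ell_s(y)=a^T(y-x)$, where $a$ is a separating vector at $x$. On $S$ we have

$$\ell_s\le0\Rightarrow f\le s,\qquad \ell_s\ge0\Rightarrow f\ge s.\tag{4}$$

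Suppose that $s$ is not the maximum of $f$. By (2), each $x'\in T$ with $f(x')=s$ is a limit of points where $f>s$, and so $\ell_s(x')\ge0$. If $s$ were the minimum of $f$, it would follow that $\ell_s\ge0$ on all of $T$. For small $\varepsilon>0$ the hyperplane $\ell_s=-\varepsilon$ would then meet $S$ and miss $T$. Hence $s$ is not the minimum, and by symmetry it is not the maximum. Applying the first observation on both sides, we find that $\ell_s$ vanishes on $T\cap f^{-1}(s)$.

By (4), we also have on $S$

$$\ell_s\le0\Rightarrow\ell_{s'}<0\qquad(s<s'\text{ in }V).\tag{5}$$

We claim that each point of $S$ is a zero of some $\ell_s$. Let, if possible, $y_0\in S$ be a zero of none. Put

$$V_-=\{s\in V:\ell_s(y_0)>0\},\qquad V_+=\{s\in V:\ell_s(y_0)<0\},$$

$$A=\bigcup_{s\in V_-}\{y\in S:\ell_s(y)\le0\},\qquad B=\bigcup_{s\in V_+}\{y\in S:\ell_s(y)\ge0\}.$$

Then $T\subseteq A\cup B$, and by (5) every element of $V_-$ is less than every element of $V_+$.

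If $V_-\neq\emptyset$, take a nondecreasing cofinal sequence $s_n$ in $V_-$, constant if $V_-$ has a maximum. For a zero $z\in S$ of $\ell_{s_1}$, (5) gives $0<\ell_{s_n}(y_0)\le|y_0-z|$. So a subsequence of $\ell_{s_n}$ converges to an affine function $\alpha$ with unit gradient. Using (5), we obtain

$$\alpha\le0\text{ on }A,\qquad \alpha\ge0\text{ on }B,\qquad \alpha(y_0)\ge0,\qquad S\cap\{\alpha<0\}\subseteq A.$$

If $\alpha(y_0)=0$, then $V_-$ has no maximum. In that case $A$ is open by (5), so that $\alpha<0$ on $A$.

Symmetrically, if $V_+\ne\emptyset$ there is an affine $\beta$ with unit gradient such that $\beta\le0$ on $A$, $\beta\ge0$ on $B$ and $\beta(y_0)\le0$. If $\beta(y_0)=0$, then $\beta>0$ on $B$.

If $V_+$ is empty, the hyperplane $\alpha=\alpha(y_0)+\varepsilon$ meets $S$ and misses $T$ for small $\varepsilon>0$, which is impossible. The same applies to $V_-$. So both $\alpha$ and $\beta$ are defined.

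Suppose that $\alpha+\beta$ vanishes at some $z\in A\cup B$. Then $\alpha(z)=\beta(z)=0$. Near $z$ the half-space $\alpha<0$ lies in the half-space $\beta\le0$, which forces $\alpha=\beta$. Hence $\alpha(y_0)=\beta(y_0)=0$. But then $\alpha<0$ on $A$ and $\beta>0$ on $B$, contrary to the choice of $z$.

Thus $\alpha+\beta$ is negative on $A$ and positive on $B$. Its zero set is a hyperplane which meets $S$ and misses $T$. This contradiction proves the claim.

By (4), $f=s$ at every zero of $\ell_s$ in $S$. The claim now shows that $f(S)=V$ and that $f^{-1}(s)=S\cap\{\ell_s=0\}$. Together with (4), this is (3). Q.E.D.

Let $f$ have flat levels. By (3), $f(S)$ is an open interval and $f$ is continuous. On a line, $f$ is constant as soon as it takes a value twice, and so it is either constant or strictly monotone.

Fix $c\in f(S)$. We use the following notation:

* $\ell=\ell_c$, $a=\nabla\ell$, $H=\{\ell=0\}$ and $L=S\cap H$;
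* $\pi$ is the orthogonal projection onto $H$;
* $\mathcal A$ is the $N$-dimensional space of affine functions on $H$;
* $\mathcal P$ is the set of members of $\mathcal A$ that are positive on $L$.

If $L$ contains the ball in $H$ with centre $x$ and radius $r$, then each $d\in\mathcal P$ has $|\nabla d|\le d(x)/r$. Hence

$$|d(z)-d(x)|\le\frac{|z-x|}{r}\,d(x)\qquad(z\in H,\ d\in\mathcal P).\tag{6}$$

Choose affinely independent points $z_1,\dots,z_N\in L$. Each function $h\mapsto f(z_i+ha)$ is continuous and strictly increasing. So, for $s$ in an open interval $J\ni c$, there is a unique $\gamma_s\in\mathcal A$ with $f(z_i+\gamma_s(z_i)a)=s$ for all $i$, and $\gamma_s$ depends continuously on $s$. These $N$ points span the hyperplane $\ell_s=0$, which is therefore $\{z+\gamma_s(z)a:z\in H\}$.

For $s\ne c$ the function $\gamma_s$ has no zero on $L$, and $\gamma_s(z_1)$ has the sign of $s-c$. Hence $d_s=\gamma_s/(s-c)$ belongs to $\mathcal P$, and

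$$\ell(y)=(s-c)\,d_s(\pi y)\qquad\text{whenever }\ell_s(y)=0,\ s\in J\setminus\{c\}.\tag{7}$$

For $x\in L$ put

$$m_+(x)=\liminf_{s\downarrow c}d_s(x),\qquad M_+(x)=\limsup_{s\downarrow c}d_s(x),$$

and define $m_-,M_-$ in the same way with $s\uparrow c$.

**Lemma 3**—Let $f$ have flat levels and let $x\in L$. With the conventions $1/0=\infty$ and $1/\infty=0$,

$$\big(D_v^{+u}f(x),\,D_v^{+l}f(x)\big)=\begin{cases}\big(a^Tv/m_+(x),\ a^Tv/M_+(x)\big),&a^Tv>0,\\ (0,0),&a^Tv=0,\\ \big(a^Tv/M_-(x),\ a^Tv/m_-(x)\big),&a^Tv<0.\end{cases}\tag{8}$$

The function $f$ is pseudolinear at $x$ iff $0<m_\pm(x)<\infty$. If this holds at one point of $L$, it holds at every point of $L$.

PROOF: By (6) and (7),

$$\frac{f(y)-c}{\ell(y)}=\frac{1+o(1)}{d_{f(y)}(x)}\qquad(y\to x,\ y\notin H).\tag{9}$$

Put $y=x+tv$. If $a^Tv\neq0$, then as $t\downarrow0$ the value $f(y)$ runs monotonically through a one-sided neighbourhood of $c$, on the side given by the sign of $a^Tv$. If $a^Tv=0$, then $f(y)=c$. This proves (8).

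The derivatives in (8) are all finite iff $m_\pm(x)>0$. In view of (3), the implications (2) hold iff $m_\pm(x)<\infty$. Finally, for $x,x'\in L$, (6) bounds $d(x)/d(x')$ above and below by positive constants independent of $d\in\mathcal P$. Q.E.D.

PROOF OF THEOREM 1: Since $D^{+l}\le D^{+u}$, relation (1) implies (2). Thus (iv) ⇒ (iii) ⇒ (ii) and (iv) ⇒ (i) ⇒ (ii).

(ii) ⇒ (iv): We may assume that $f$ is nonconstant. Every point of $T$ is separating. This follows from Lemma 1 if $T$ is thick, and directly from (2) if $f$ is Gâteaux differentiable on $T$. By Lemma 2, $f$ has flat levels and every level set contains a point of $T$. By Lemma 3, $0<m_\pm<\infty$ on every level set.

Now (8) shows that $D^{+u}_{y-x}f(x)+D^{+l}_{y-x}f(x)$ is finite and has the sign of $a^T(y-x)$. By (3), this is the sign of $f(y)-f(x)$. Take $p=q$ to be the quotient of $f(y)-f(x)$ by this sum, or $1$ when both vanish.

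Finally, let the hyperplane $\lambda=0$ meet $S$ and miss $T$, and put $f=\lambda^3$. For $x\in T$ the derivative $3\lambda(x)^2(\lambda(y)-\lambda(x))$ has the sign of $f(y)-f(x)$, so (ii) and (iii) hold. At the points of the hyperplane the gradient vanishes, and (2) fails. Q.E.D.

In particular, every nonconstant pseudolinear function over $S$ has flat levels.

*Example 2*—The hypothesis that $T$ is thick or $f$ is differentiable on $T$ cannot be omitted. Let $S=\,]-1,1[^2$ and $\psi(s)=\frac12\max\{0,\frac12-|s|\}$. Define $f(x)$ as the solution $s$ of

$$s+\psi(s)|x_1|=x_2,$$

and let $T=\{x\in S:|x_2|>\frac12\text{ or }x_1=0\}$. This set is connected and its convex hull is $S$, so it is opaque.

The left side of the equation has slopes in $[\frac12,\frac32]$ as a function of $s$. If $x\in T$, then $f(x)=x_2$, and $f(x+v)-f(x)$ equals $v_2-\psi(x_2)|v_1|$ times a factor in $[\frac23,2]$. Hence (iii) holds. But $f^{-1}(0)=S\cap\{x_2=|x_1|/4\}$ is not flat, so (i) fails.

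Every nonempty convex set has an interior in its affine hull. The next result therefore extends the test to arbitrary convex domains: besides $T$, only the global extreme points of $f$ have to be examined. Finiteness of the derivatives on the boundary is not asserted.

**Corollary 1**—Let $C$ be a convex set with interior $S$. Let $f$ be radially continuous on $C$ and pseudolinear over $S$. If $x\in C$ is neither a global minimizer nor a global maximizer of $f$ on $C$, then (2) holds for all $y\in C$.

PROOF: Radial continuity gives $f(C)\subseteq\overline{f(S)}$. So $f$ is nonconstant on $S$, and $c=f(x)$ lies in $f(S)$. Join any point of $C$ to a point of $S$ where $f=s$. Along this segment $f$ is constant or strictly monotone, according to the sign of $\ell_s$. Hence (3) holds on $C$, and in particular $x\in H$.

Let $f(y)>c$, put $y_t=x+t(y-x)$, and fix $x_0\in L$. As $t\downarrow0$, the value $s=f(y_t)$ runs through a right neighbourhood of $c$. By (6) and (7), $0<d_s(\pi y_t)\le\kappa\,d_s(x_0)$ for a constant $\kappa$. Thus (7) gives

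$$D^{+u}_{y-x}f(x)\ge\frac{\ell(y)}{\kappa\, m_+(x_0)}>0.$$

The case $f(y)<c$ is symmetric. Q.E.D.

## 3. THE DINI DERIVATIVES ALONG A LEVEL SET

**Theorem 2**—(a) Let $f$ be nonconstant and pseudolinear over $S$, and let $c\in f(S)$. There are nonempty convex sets $K_+,K_-\subseteq\mathcal P$, closed in $\mathcal A$, such that (8) holds on $L$ with

$$m_\pm(x)=\min_{d\in K_\pm}d(x),\qquad M_\pm(x)=\sup_{d\in K_\pm}d(x).\tag{10}$$

(b) Conversely, let $\ell$ be an affine function with unit gradient $a$ whose zero set $H$ meets $S$, and put $L=S\cap H$. Let $K_+,K_-\subseteq\mathcal P$ be any nonempty convex sets, closed in $\mathcal A$. Then there is a pseudolinear function $f$ over $S$, of class $C^\infty$ outside $H$, such that $\operatorname{sgn}f=\operatorname{sgn}\ell$ and (8), (10) hold on $L$.

PROOF: (a) Let $K_+$ be the closed convex hull of the set of cluster points of $d_s$ in $\mathcal A$ as $s\downarrow c$. Each $d\in K_+$ satisfies $0<m_+\le d\le M_+$ on $L$, so $K_+\subseteq\mathcal P$.

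Fix $x\in L$. By (6), a subset of $\mathcal P$ is bounded as soon as its values at $x$ are bounded. So every finite cluster value of $d_s(x)$ equals $d(x)$ for some $d\in K_+$. Since $d_s(x)$ is continuous in $s$, every real number between $m_+(x)$ and $M_+(x)$ is such a cluster value. As $m_+(x)$ is finite, $K_+$ is nonempty and (10) follows. The set $K_-$ is obtained in the same way.

(b) We define $f$ as the root of a family of affine functions, as in Dinkelbach's¹⁵ treatment of fractional programs.

First, each $k\in\mathcal P$ extends to an affine function $\tilde k$ on $R^N$ that is positive on $S$. This is clear if $k$ is constant. Otherwise the affine set $\{z\in H:k(z)=0\}$ misses the open convex set $S$, and so lies in a hyperplane missing $S$. An affine function which defines that hyperplane and is positive on $S$ restricts on $H$ to a positive multiple of $k$. Rescaling it gives $\tilde k$.

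Choose a sequence $k_n$ in $K_+$ having every point of $K_+$ as a cluster point. Fix a norm on affine functions and put $b_n=\|\tilde k_n\|+\|\tilde k_{n+1}\|$. Choose positive numbers $r_n$ with $r_1=1$ and

$$r_{n+1}\le r_n/4,\qquad r_{n+1}(b_n+b_{n+1})\le2^{-n}r_n .$$

Define a $C^\infty$ path $e(r)$, $r>0$, of affine functions as follows. It equals $\tilde k_1$ for $r\ge1$, and $\tilde k_n$ on $[2r_{n+1},r_n]$. On $[r_{n+1},2r_{n+1}]$ it is a convex combination of $\tilde k_{n+1}$ and $\tilde k_n$. Then $\|e\|\le b_n$ on $[r_{n+1},r_n]$, and

$$\int_0^{r_n}\|e(r)-\tilde k_n\|\,dr\le 2r_{n+1}b_n+\sum_{j\ge n}r_{j+1}b_{j+1}\le4\cdot2^{-n}r_n.\tag{11}$$

Define $e(r)$ for $r<0$ in the same way from $K_-$, and put $\Phi_s=\int_0^se(r)\,dr$.

For $y\in S$, the map $s\mapsto\Phi_s(y)$ is a continuous increasing bijection of $R$. Let $f(y)$ be the solution $s$ of $\Phi_s(y)=\ell(y)$. Then

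$$\operatorname{sgn}(f-s)=\operatorname{sgn}(\ell-\Phi_s)\quad\text{on }S.$$

So $f$ is continuous and $\operatorname{sgn}f=\operatorname{sgn}\ell$. As $f$ is nonconstant, $\ell-\Phi_s$ is nonconstant for each $s\in f(S)$. Thus $f$ has flat levels.

Outside $H$, the implicit function theorem shows that $f$ is $C^\infty$, with $\nabla f(y)=\nabla(\ell-\Phi_s)/e(s)(y)$, where $s=f(y)$. Hence $f$ is pseudolinear at these points.

At the level $c=0$, solving $\ell(z+ha)=\Phi_s(z+ha)$ for $h$ gives

$$d_s=\frac1{1-a^T\nabla\Phi_s}\cdot\frac{\Phi_s|_H}{s}.$$

The first factor tends to $1$ as $s\to0$. For $s>0$ the second factor is an average of elements of $K_+$, so it lies in $K_+$. By (11), at $s=r_n$ it differs from $k_n$ by $o(1)$. Therefore $m_+(x)$ and $M_+(x)$ are the infimum and the supremum of $d(x)$ over $K_+$.

By (6) the infimum is attained, so it is positive. The same argument applies to $K_-$. By Lemma 3, $f$ is pseudolinear on $L$ as well. Q.E.D.

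**Corollary 2**—Let $f$ be nonconstant and pseudolinear over $S$.

(a) On each level set $L$, the function $1/D^{+u}_af$ is positive and concave. Conversely, every positive concave function on a hyperplane section of $S$ arises in this way from some pseudolinear function.

(b) The points of $L$ at which $f$ is Fréchet differentiable form the intersection of $L$ with an affine set, possibly empty. If they include $N$ affinely independent points, then $f$ is Fréchet differentiable at every point of $L$.

(c) For almost every $s\in f(S)$, $f$ is Fréchet differentiable at every point of $f^{-1}(s)$.

PROOF: (a) By (8) and (10), $1/D^{+u}_af=m_+$ is a minimum of positive affine functions. For the converse, apply Theorem 2(b) with $K_\pm$ the set of all affine majorants of the given concave function.

(b) Suppose that $f$ has a two-sided derivative at $x\in L$ in some direction not parallel to $H$. By (8) and (10), all members of $K_+\cup K_-$ then take the same value at $x$. Conversely, if they all take the value $\delta$ at $x$, then (9) shows that $f$ is Fréchet differentiable at $x$, with gradient $a/\delta$. The equations $d(x)=d'(x)$, for $d,d'\in K_+\cup K_-$, define an affine set.

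(c) The $N$ monotone functions $s\mapsto\gamma_s(z_i)$ are all differentiable at almost every $s\in J$. Fix such an $s$. Their inverses have derivatives in $]0,\infty]$ at the corresponding points, and these are finite because $f$ is pseudolinear. So $\partial_af$ exists at the $N$ affinely independent points $z_i+\gamma_s(z_i)a$ of $f^{-1}(s)$, and $a$ is not parallel to this level set. Now apply (b) and its proof. Countably many intervals $J$ cover $f(S)$. Q.E.D.

For pseudolinear functions, (b) and (c) refine Crouzeix's¹⁶ theorem that quasiconvex functions are differentiable almost everywhere.

*Note 1*: The number $N$ in (b) is best possible. Let $N\ge2$ and let $L$ be bounded. Take a nonconstant $w\in\mathcal A$ with $|w|<1$ on $L$ and with a zero in $L$, and let $K_\pm$ be the segment from $1$ to $1+w$. The function of Theorem 2(b) is differentiable at $x\in L$ iff $w(x)=0$.

For this function, the ratio $\gamma_s(x)/\gamma_s(x')$ has no limit as $s\downarrow0$ when $x,x'\in L$ and $w(x)=0\ne w(x')$. If $\varphi$ were strictly increasing and $\varphi\circ f$ were pseudolinear with right derivatives, then $\gamma_s(x)/(\varphi(s)-\varphi(0))$ would have a finite positive limit for every $x\in L$, and the ratio would converge. So the Dini class is larger than the class of Kaul *et al.*³ even up to a change of scale.

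## 4. AN EXACT CONDITION FOR PROPER EFFICIENCY

A point $x^*\in X$ is *efficient* for (P) if no $y\in X$ has $f_i(y)\ge f_i(x^*)$ for all $i$, with one inequality strict.

*Definition 4* (Geoffrion¹⁷)—An efficient point $x^*$ is *properly efficient* if there is $M>0$ with the following property. Whenever $y\in X$ and $f_i(y)>f_i(x^*)$, there is an index $r$ such that

$$f_i(y)-f_i(x^*)\le M\,(f_r(x^*)-f_r(y)).$$

Chew and Choo² deduced proper efficiency from efficiency for differentiable pseudolinear problems, under a boundedness condition on the proportional functions. For compact feasible sets we can say exactly what is needed of each objective function.

*Definition 5*—A value $c$ of a nonconstant pseudolinear function $f$ is *exceptional* if $D^{+u}_{-a}f(x)=0$ at a point $x$ of $L=f^{-1}(c)$.

By (6) and (8), this means that $M_-=\infty$ on all of $L$. Exceptional values do occur, by Theorem 2(b) with $K_-$ unbounded. By Corollary 2(c), they form a null set.

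**Theorem 3**—(a) Let all $f_i$ and $g_j$ be pseudolinear over $S$, let $X$ be compact, and let $x^*$ be efficient for (P). If $f_i(x^*)$ is not exceptional for any nonconstant $f_i$, then $x^*$ is properly efficient.

(b) Let $c$ be an exceptional value of $f$, and let $f(x^*)=c$. Then $x^*$ is efficient but not properly efficient for the maximization of $(f,-\ell_c)$ over any closed cube in $S$ with centre $x^*$.

PROOF: (a) Constant objective functions may be discarded. Put $c_i=f_i(x^*)$, and let $\lambda_i$ be the affine function in (3) for $f_i$ at the level $c_i$. By (3) applied to the constraints, $X=S\cap Q$ for a polyhedron $Q$.

The point $x^*$ is efficient for $(\lambda_1,\dots,\lambda_k)$ over $Q$. Indeed, if $y\in Q$ dominated it, then the points of $]x^*,y]$ close to $x^*$ would lie in $X$ and dominate it in (P). By Isermann's theorem¹⁸, every efficient point of a linear problem over a polyhedron is properly efficient. So $x^*$ is properly efficient for the linear problem, with some constant $M$.

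We claim that, for some $\kappa>0$, the ratio $\rho_i=(f_i-c_i)/\lambda_i$ satisfies

$$\rho_i\le\kappa\ \text{ on }X\cap\{\lambda_i>0\},\qquad \rho_i\ge1/\kappa\ \text{ on }X\cap\{\lambda_i<0\}.$$

Otherwise there is a sequence $y_n\to y\in X$ along which $\rho_i\to\infty$ in the first set, or $\rho_i\to0$ in the second. Since $\rho_i$ is positive and continuous where $\lambda_i\ne0$, we must have $\lambda_i(y)=0$. Then (9) contradicts $m_+(y)>0$ in the first case, and $M_-(y)<\infty$ in the second.

Now let $y\in X$ and $f_i(y)>c_i$. Then $\lambda_i(y)>0$, so there is $r$ with $\lambda_i(y)\le-M\lambda_r(y)$. Hence

$$f_i(y)-c_i\le\kappa\lambda_i(y)\le-\kappa M\lambda_r(y)\le\kappa^2M\,(c_r-f_r(y)).$$

(b) Efficiency follows from (3). At $y=x^*-ta$ the second objective gains $t$. Since $D^{+u}_{-a}f(x^*)=0$, the loss $c-f(y)$ in the first is $o(t)$ along some sequence $t\downarrow0$. Thus no constant $M$ satisfies Definition 4. Q.E.D.
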